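# Structural Controllability of Diffusive Networks of Minimal Subsystems with Low-Rank Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies diffusive networks of identical, controllable and observable subsystems whose links carry matrix weights of bounded rank. A link of rank at most $m$ is counted as $m$ parallel edges, and $\mu$ denotes the largest geometric multiplicity of an eigenvalue of a subsystem. An undirected network is shown to be structurally controllable exactly when its graph, with the leaders merged, has $\mu$ edge-disjoint spanning trees. If each edge instead acts along the line joining its two generically placed ends, as a spring does, the condition is that the graph pinned at the leaders is generically rigid in dimension $\mu$, whatever the ambient dimension. For input-reachable undirected networks, the generic uncontrollable part is determined up to similarity. When the weights must be symmetric matrices, this last result assumes a symmetric subsystem transfer matrix. For input-reachable networks that also have directed edges, with weights restricted only in rank, the generic uncontrollable polynomial is obtained from packings of branchings.

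## I. Introduction

Diffusive coupling appears in mechanical, electrical and multi-agent networks. When the subsystems have several inputs and outputs, each link is weighted by a matrix [1], and controllability depends jointly on the topology, the subsystem dynamics and the weights [2], [3].

Zhang, Xia, Gao and Zhang [4] showed that generic weights make this dependence simple. An undirected network of identical minimal subsystems with unrestricted vector or matrix weights is structurally controllable exactly when every vertex can be reached from an input. For single-input subsystems they also allowed directed edges, and found that the constraint $W_{ij}=W_{ji}$ costs nothing. Related results for scalar and diagonal weights are in [5].

Physical weights, however, often have low rank. In the mass-spring-damper example of [4] the masses move on a line. If they move in space, a spring still transmits one scalar force, and its $3\times3$ weight has rank one. Pan et al. [6] observed that rank deficiency can destroy controllability of single-integrator networks, and bounded the controllable dimension by graph partitions. Recent work [7], [8] develops such bounds further. We ask what replaces reachability when the ranks are limited, and exactly which dynamics are lost when the new condition fails.

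We make three contributions, all for identical minimal subsystems. First, we characterize structural controllability of undirected networks with low-rank weights. The subsystem enters through one integer $\mu$, and the condition is a packing of $\mu$ trees or, for springs, rigidity in dimension $\mu$. Second, for input-reachable undirected networks we find the generic uncontrollable part, assuming a symmetric transfer matrix if the weights are symmetric matrices. It pairs the $k$th invariant factor of the subsystem with the $k$th increment of a rank sequence of the graph. Third, for weights restricted only in rank, we allow directed edges and show that the constraint $W_{ij}=W_{ji}$ can now destroy controllability.

Several ingredients are known. The general criteria of [9], [10] reduce structural controllability to conditions that include rank or matroid tests on the whole system. The connection between generic rank-one constraints and tree packings is due to Tay [11] and Whiteley [12] in statics. Rotations about an actuated agent are known to be uncontrollable in linearized formations [13]. For tree packings, our rank increments form the rank partition of Dias da Silva [14]. Describing a generic Jordan form by such increments is in the spirit of Gansner [15], and estimating orders of minors by combinatorial optimization is a standard method [16]. To our knowledge, Theorems 1–3 below are new.

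Section II formulates the problem. Section III states the results for undirected networks, and Section IV proves them. Section V adds directed edges, and Section VI concludes.

*Notations:* $\varepsilon_i$ is the $i$th unit vector, $\otimes$ is the Kronecker product, and $\sigma(A)$ is the set of eigenvalues of $A$. $M_{S,J}$ is the submatrix of $M$ with rows $S$ and columns $J$. $\mathcal O=\mathbb C[[\tau]]$ is the ring of formal power series.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected multigraph without loops, with $\mathcal V=\{1,\dots,N\}$. Subsystem $i$ obeys
$$\dot x_i=Ax_i+Bv_i,\qquad v_i=\delta_iu_i+\sum_{e=\{i,j\}\in\mathcal E}W_eC(x_j-x_i),\tag{1}$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$, $C\in\mathbb R^{r\times n}$ and $\delta_i\in\{0,1\}$. The *leaders* form the set $\mathcal L=\{i:\delta_i=1\}$, and the *followers* form $\mathcal F=\mathcal V\setminus\mathcal L$. Both sets are nonempty, and $f=|\mathcal F|$. The graph is *globally input-reachable* if every vertex lies on a path from a leader.

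**Throughout, $(A,B,C)$ is minimal**, that is, controllable and observable. This is the "no fixed mode" hypothesis of [4]. We write $H(s)=C(sI-A)^{-1}B$.

Each edge is one channel, with weight
$$W_e=w_e\,(Pz_e)(Qz_e)^{\mathsf T}.\tag{2}$$
The vectors $z_e\in\mathbb R^q$ are fixed, nonzero and pairwise non-parallel. We call them the *pattern*. The parameters are the gains $w_e\in\mathbb R$ and the matrices $P\in\mathbb R^{p\times q}$, $Q\in\mathbb R^{r\times q}$. The weights are *independent* if $P$ and $Q$ vary separately. They are *collocated* if $p=r$ and $Q=P$. Two patterns are of most interest.

- **Free pattern.** The $z_e$ are the unit vectors of $\mathbb R^{\mathcal E}$. With independent weights, $m$ parallel edges represent an arbitrary matrix of rank at most $m$. With collocated weights they represent an arbitrary symmetric one, which is positive semidefinite if the gains are positive.
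- **Bar pattern.** The graph is simple and $z_e=\varepsilon_i-\varepsilon_j$ for $e=\{i,j\}$. The columns of $P$ are the positions of the subsystems in $\mathbb R^p$. A collocated $W_e$ is then the stiffness matrix of an unstressed spring between $i$ and $j$.

For $e=\{i,j\}$, put $d_e=\varepsilon_i-\varepsilon_j\in\mathbb R^N$, with either sign. With $A_0=I_N\otimes A$ and $\Delta=\operatorname{diag}\{\delta_i\}$, the lumped system is
$$A_{\rm sys}=A_0-\sum_e w_eg_eh_e^{\mathsf T},\qquad B_{\rm sys}=\Delta\otimes B,\tag{3}$$
where $g_e=d_e\otimes BPz_e$ and $h_e=d_e\otimes C^{\mathsf T}Qz_e$.

**Definition 1.** The network is *structurally controllable* if $(A_{\rm sys},B_{\rm sys})$ is controllable for some parameter values. For given values, the *uncontrollable part* is the map induced by $A_{\rm sys}$ on the quotient of $\mathbb R^{Nn}$ by the controllable subspace. Its characteristic polynomial is the *uncontrollable polynomial*.

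The controllability matrix is polynomial in the parameters. Hence the controllable dimension takes its maximum for almost all parameter values. In particular, requiring positive gains does not change this maximum.

**Problem 1.** Characterize structural controllability of (1)–(2), and find the uncontrollable part for almost all parameter values.

## III. Main Results

We first define the data of the subsystem and of the graph that enter the answer. The proofs are given in Section IV.

Let $\psi_1,\dots,\psi_\mu$ be the nonconstant invariant factors of $sI-A$, ordered so that $\psi_{k+1}$ divides $\psi_k$. Then $\mu$ is the largest geometric multiplicity of an eigenvalue of $A$, and minimality gives $\mu\le\min\{p,r\}$. Let $\Gamma_k$ be the companion matrix of $\psi_k$.

Let $\bar d_e\in\mathbb R^{\mathcal F}$ be the restriction of $d_e$ to the followers. For a $k\times q$ matrix $X$, define the $kf\times|\mathcal E|$ matrix
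$$R(X)=\big[\,(Xz_e)\otimes\bar d_e\,\big]_{e\in\mathcal E}.\tag{4}$$
Let $\kappa_k$ be its rank for generic $X$, and put $\kappa_0=0$ and $\rho_k=\kappa_k-\kappa_{k-1}$. Then $0\le\rho_k\le f$. These numbers depend only on the graph, the leaders and the pattern.

**Theorem 1.** *Let the subsystem be minimal, the graph undirected, and the weights independent or collocated. The network (1)–(2) is structurally controllable if and only if $\kappa_\mu=\mu f$.*

**Theorem 2.** *Let the subsystem be minimal and the graph undirected and globally input-reachable. Suppose that the weights are independent, or that they are collocated and $H(s)=H(s)^{\mathsf T}$. Then, for almost all parameter values, the uncontrollable part is similar to*
$$A_{\rm u}=\operatorname{diag}\{I_{f-\rho_k}\otimes\Gamma_k\}_{k=1}^{\mu},\tag{5}$$
*and the controllable subspace has dimension*
$$n|\mathcal L|+\sum_{k=1}^{\mu}\rho_k\deg\psi_k.\tag{6}$$
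*No parameter values give a larger dimension.*

For the two patterns of Section II, the ranks $\kappa_k$ are classical graph invariants. Let $\mathcal G/\mathcal L$ be the graph obtained by merging all leaders into one vertex.

**Corollary 1.** *For the free pattern, $\kappa_k$ is the largest number of edges in a union of $k$ forests of $\mathcal G/\mathcal L$. Under the assumptions of Theorem 1, the network is structurally controllable if and only if $\mathcal G/\mathcal L$ has $\mu$ edge-disjoint spanning trees.*

Recall that $\mathcal G$ *pinned at $\mathcal L$* is *generically rigid in $\mathbb R^k$* if, at generic positions in $\mathbb R^k$, the only velocities that vanish on $\mathcal L$ and preserve all edge lengths to first order are zero.

**Corollary 2.** *For the bar pattern, $\kappa_k$ is the generic rank of the pinned rigidity matrix in $\mathbb R^k$. Under the assumptions of Theorem 1, the network is structurally controllable if and only if $\mathcal G$ pinned at $\mathcal L$ is generically rigid in $\mathbb R^\mu$.*

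The dimension in Corollary 2 is $\mu$, although the network is placed in $\mathbb R^p$.

**Example 1.** Place $N$ unit masses at generic points of $\mathbb R^3$, on identical elastic mounts. Their displacements $\xi_i\in\mathbb R^3$ are the outputs and satisfy
$$\ddot\xi_i+\operatorname{diag}\{\omega_1^2,\omega_2^2,\omega_3^2\}\,\xi_i=v_i,\qquad \omega_k>0.$$
Join the masses by springs of generic stiffness along a simple graph $\mathcal G$, and apply external forces to the leaders. Corollary 2 gives the following conditions for the linearized network.

| Mount frequencies | $\mu$ | Controllable if and only if |
|---|---|---|
| all distinct | 1 | $\mathcal G$ is globally input-reachable |
| exactly two equal | 2 | pinned $\mathcal G$ is generically rigid in the plane |
| all equal | 3 | pinned $\mathcal G$ is generically rigid in space |

In the second case, if $\mathcal G$ is globally input-reachable, Theorem 2 gives $2(2f-\kappa_2)$ uncontrollable dimensions. That is two for each *planar* degree of freedom of the pinned graph.

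**Remark 1.** An unrestricted $p\times r$ weight corresponds to $\min\{p,r\}\ge\mu$ parallel edges. Corollary 1 then reduces to global input-reachability, which is [4, Theorem 3]. It also shows that links of rank $\mu$ already suffice.

For $A=0$ and $B=C=I_n$, formula (6) becomes $n|\mathcal L|+\kappa_n$. This is the exact generic value, under prescribed rank bounds, of the dimension estimated in [6]. For a path of five planar agents with one leader, three links of rank two and one of rank one, it gives $2+7=9$, as computed in [6, Example 15].

**Remark 2.** For the free pattern, the $\kappa_k$ can be computed in polynomial time by matroid union [17]. For $\mu=2$, the conditions of Corollaries 1 and 2 are the two requirements for which Fekete [18] finds a smallest vertex set in polynomial time. His algorithms therefore give smallest leader sets.

**Remark 3.** Symmetry of $H$ cannot be dropped from the collocated case of Theorem 2. Let $A=0$, $C=I_2$ and $B=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and let $\mathcal G$ be a star whose centre $1$ is the only leader. For a leaf $j$ with edge $e$, we have $(Pz_e)^{\mathsf T}\dot x_j=0$. Starting from the origin, $x_j=BW_e\int x_1\,dt$. The controllable dimension is thus at most $4$, while (6) equals $2+f$.

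## IV. Analysis

We compare the network with the system in which every edge is replaced by an independent actuator. We compute the uncontrollable part of that system, and then show that generic gains lose nothing more.

When $\lambda\in\sigma(A)$ is fixed, we write $\tau=s-\lambda$. The Jordan blocks of $A$ at $\lambda$ have sizes $n_1\ge\dots\ge n_b\ge1$, with sum $n_\lambda$. Thus $b\le\mu$, and $n_k$ is the multiplicity of $\lambda$ in $\psi_k$.

The rows of $R(X)$ are indexed by pairs $(k,i)$ with $i\in\mathcal F$. We call $k$ the *level* of the row. Level $k$ involves only the $k$th row of $X$. For a set $S$ of rows, put $S_k=\{i:(k,i)\in S\}$.

**Lemma 1.** *For every $b$, there are a set $S^*$ of rows in levels $1,\dots,b$ and a set $J^*$ of $\kappa_b$ edges such that $|S^*_k|=\rho_k$ for $k\le b$ and $\det R(X)_{S^*,J^*}\not\equiv0$.*

*Proof:* Treat the entries of $X$ as indeterminates. Choose a basis of the rows in level $1$, extend it to a basis of levels $1$ and $2$, and continue. The resulting $\kappa_b$ rows are independent, so they have a nonzero maximal minor. ∎

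Let $\mathcal W$ be the smallest $A_0$-invariant subspace containing $\operatorname{im}B_{\rm sys}$ and all the $g_e$. By (3), $\mathcal W$ is $A_{\rm sys}$-invariant, so it contains the controllable subspace. Moreover, $A_{\rm sys}$ and $A_0$ induce the same map on $\mathbb R^{Nn}/\mathcal W$.

**Proposition 1.** *For almost all $P$, the map induced on $\mathbb R^{Nn}/\mathcal W$ is similar to $A_{\rm u}$. Reachability is not required.*

*Proof:* Since $(A,B)$ is controllable, $\mathcal W$ contains all states supported on the leaders. Regard $\mathbb C^n$ as a $\mathbb C[s]$-module, with $s$ acting as $A$. The complexified quotient is $(\mathbb C^n)^{\mathcal F}$ modulo the submodule generated by the vectors $\bar d_e\otimes BPz_e$. It suffices to find its Jordan blocks at each $\lambda\in\sigma(A)$.

The generalized eigenspace of $A$ at $\lambda$ is isomorphic to $\bigoplus_{k\le b}\mathcal O/(\tau^{n_k})$. Represent the components of the columns of $B$ in this space by a matrix $U(\tau)\in\mathcal O^{b\times p}$. These components generate the module, so $U(0)$ has rank $b$. The part of the quotient belonging to $\lambda$ is the cokernel over $\mathcal O$ of
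$$\big[\ \operatorname{diag}\{\tau^{n_k}\}\otimes I_f,\quad R(U(\tau)P)\ \big].\tag{7}$$

On complex matrices, the map $P\mapsto U(0)P$ is onto. Hence $\det R(U(0)P)_{S^*,J^*}$ is a nonzero polynomial in $P$, and it is nonzero for almost all real $P$. For such $P$, the matrix $R(U(\tau)P)_{S^*,J^*}$ is invertible over $\mathcal O$.

Take a row $(k,i)\notin S^*$ of $R(U(\tau)P)$. Over the fraction field of $\mathcal O$, levels $1,\dots,k$ have rank at most $\kappa_k$, and they contain $\kappa_k$ independent rows of $S^*$. So row $(k,i)$ is a combination of rows of $S^*$ in levels $j\le k$. Restricting to the columns $J^*$ shows that the coefficients lie in $\mathcal O$.

Subtract this combination from row $(k,i)$ of (7). Its right block becomes zero. Its left block acquires multiples of $\tau^{n_j}$ with $j\le k$, and these are divisible by $\tau^{n_k}$. Column $(k,i)$ of the left block still has the single nonzero entry $\tau^{n_k}$, so column operations remove the new entries.

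After doing this for every row outside $S^*$, the matrix splits into two parts. The part on the rows $S^*$ is surjective. The other part is diagonal, with $f-\rho_k$ entries $\tau^{n_k}$ for each $k\le b$. The cokernel is therefore $\bigoplus_{k\le b}(\mathcal O/(\tau^{n_k}))^{f-\rho_k}$, which is the Jordan structure of $A_{\rm u}$ at $\lambda$. ∎

***Proof of necessity in Theorem 1:*** If $\kappa_\mu<\mu f$, then $\rho_k<f$ for some $k\le\mu$. By Proposition 1, $\mathcal W$ is a proper subspace for almost all $P$. The network is thus uncontrollable for almost all parameter values, and hence for all. ∎

The next lemma is a form of the connectivity criterion of Corfmat and Morse [9]; see also [5, Lemma 1]. We include a proof of the version we use.

**Lemma 2.** *Let $A(w)=A_0-\sum_ew_eg_eh_e^{\mathsf T}$ and $\Phi=(sI-A_0)^{-1}$, where $A_0,B_0,g_e,h_e$ are arbitrary fixed real data. Suppose that every index $e$ is the last term of a sequence $e_1,\dots,e_l$ with*
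$$h_{e_1}^{\mathsf T}\Phi B_0\not\equiv0,\qquad h_{e_{j+1}}^{\mathsf T}\Phi g_{e_j}\not\equiv0\quad(1\le j<l).\tag{8}$$
*Then a single polynomial $\varphi\in\mathbb R[s]$ is the uncontrollable polynomial of $(A(w),B_0)$ for almost all $w$. It divides $\det(sI-A(w)-B_0K)$ for all $w$ and $K$.*

*Proof:* The Kalman decomposition over the field $\mathbb R(w)$ gives $\det(sI-A(w))=\chi_c\varphi$, where $\chi_c$ belongs to the controllable part. Both factors are monic in $s$, so they lie in $\mathbb R[w][s]$ by Gauss's lemma.

Fix $e$, and put $M_e=h_e^{\mathsf T}\operatorname{adj}(sI-A(w))B_0$. The transfer function $M_e/(\chi_c\varphi)$ can be written with denominator $\chi_c$. Hence the monic polynomial $\varphi$ divides every entry of $M_e$ in $\mathbb R[w][s]$. Up to sign, these entries are the determinants
$$\det\begin{bmatrix}sI-A(w)&B_0\varepsilon_j\\ h_e^{\mathsf T}&0\end{bmatrix}.$$
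A row operation shows that they do not depend on $w_e$. So $\varphi$ does not depend on $w_e$, provided $M_e\not\equiv0$.

To verify this, take a shortest sequence (8) ending in $e$. Its terms are distinct. Expand $h_e^{\mathsf T}(sI-A(w))^{-1}B_0$ in powers of $w$. The coefficient of $w_{e_1}\cdots w_{e_{l-1}}$ is a sum over the orderings of $e_1,\dots,e_{l-1}$. A term is nonzero exactly when its ordering, followed by $e$, satisfies (8). In such an ordering $e_j$ cannot occur before position $j$, since the chosen sequence is shortest. So only the original ordering contributes, and $M_e\not\equiv0$.

Thus $\varphi\in\mathbb R[s]$. The Kalman decomposition specializes for almost all $w$, which gives the first claim. The divisibility holds for those $w$ because feedback does not change the uncontrollable part. It extends to all $w$ by continuity. ∎

Let $A_{\mathcal F}$ be the principal submatrix of $A_{\rm sys}$ on the follower states. Define the $|\mathcal E|\times|\mathcal E|$ matrix
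$$T(s)=R(Q)^{\mathsf T}\,(H(s)\otimes I_f)\,R(P).\tag{9}$$
By the matrix determinant lemma and the expansion of $\det(I+\operatorname{diag}\{w_e\}T)$ in principal minors,
$$\det(sI-A_{\mathcal F})=\sum_{J\subseteq\mathcal E}\Big(\prod_{e\in J}w_e\Big)\det(sI-A)^f\det T_{J,J}(s).\tag{10}$$

**Proposition 2.** *Let the graph be globally input-reachable. For almost all admissible $(P,Q)$, Lemma 2 applies to (3), and $\varphi$ divides the polynomial $\det(sI-A)^f\det T_{J,J}(s)$ for every $J\subseteq\mathcal E$. In particular, taking $J=\emptyset$, all roots of $\varphi$ lie in $\sigma(A)$.*

*Proof:* We have
$$h_e^{\mathsf T}\Phi B_{\rm sys}=(d_e^{\mathsf T}\Delta)\otimes\big((Qz_e)^{\mathsf T}H\big),\qquad h_e^{\mathsf T}\Phi g_{e'}=(d_e^{\mathsf T}d_{e'})\,(Qz_e)^{\mathsf T}H\,Pz_{e'}.$$
For $e\ne e'$, the vectors $z_e$ and $z_{e'}$ are linearly independent. So $(Qz_e,Pz_{e'})$ takes all values, even when $Q=P$. Since $H\not\equiv0$, the factors involving $H$ are nonzero for almost all $(P,Q)$.

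Also, $d_e^{\mathsf T}\Delta\ne0$ if $e$ meets a leader, and $d_e^{\mathsf T}d_{e'}\ne0$ if $e$ and $e'$ share an end. Thus a shortest path from $\mathcal L$ to the set of ends of $e$, followed by $e$, satisfies (8).

Choose $K_0$ so that no eigenvalue of $A+BK_0$ is a root of $\varphi$. The coupling enters each leader through $B$. Hence a state feedback can replace every leader equation by $\dot x_i=(A+BK_0)x_i$. The closed loop is block triangular, so Lemma 2 shows that $\varphi$ divides $\det(sI-A_{\mathcal F})$ for all $w$. It therefore divides the coefficient of each monomial in (10). ∎

It remains to find a principal minor of $T$ with a pole of high order. The following local form of $H$ is standard, and the Appendix recalls its derivation.

**Lemma 3.** *Let $\lambda\in\sigma(A)$, and let $\ell$ be the normal rank of $H$. Then*
$$H(\lambda+\tau)=V(\tau)^{\mathsf T}\operatorname{diag}\{\tau^{-\nu_k}\}_{k=1}^{\ell}\,U(\tau),$$
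*where $U\in\mathcal O^{\ell\times p}$ and $V\in\mathcal O^{\ell\times r}$ have rank $\ell$ at $\tau=0$. The exponents satisfy $\nu_k=n_k$ for $k\le b$ and $\nu_k\le0$ for $k>b$. If $H$ is symmetric, one can take $V=U$.*

Put $\nu(S)=\sum_k\nu_k|S_k|$. Substituting Lemma 3 into (9), the Cauchy–Binet formula gives
$$\det T_{J,J}=\sum_{|S|=|J|}\tau^{-\nu(S)}\det R(VQ)_{S,J}\,\det R(UP)_{S,J},\tag{11}$$
where $S$ ranges over sets of rows in levels $1,\dots,\ell$.

**Proposition 3.** *Fix $\lambda\in\sigma(A)$, and put $\gamma=\sum_{k\le b}n_k\rho_k$. In each of the following cases, $\det T_{J^*,J^*}$ has pole order exactly $\gamma$ at $\lambda$ for almost all admissible $(P,Q)$:*

1. *the weights are independent;*
2. *the weights are collocated and $H$ is symmetric;*
3. *the weights are collocated and $\kappa_b=bf$.*

*Proof:* Take $J=J^*$ in (11). A set $S$ can contribute only if $\det R(X)_{S,J^*}\not\equiv0$. In that case $\sum_{j\le k}|S_j|\le\kappa_k$ for every $k$. With $n_{b+1}=0$, summation by parts gives
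$$\nu(S)\le\sum_{k\le b}n_k|S_k|=\sum_{k\le b}(n_k-n_{k+1})\sum_{j\le k}|S_j|\le\sum_{k\le b}(n_k-n_{k+1})\kappa_k=\gamma.$$
So the pole order is at most $\gamma$. The coefficient of $\tau^{-\gamma}$ is $\Theta(U(0)P,V(0)Q)$, where
$$\Theta(X,Y)=\sum_{|S|=\kappa_b,\ \nu(S)=\gamma}\det R(Y)_{S,J^*}\,\det R(X)_{S,J^*}.$$
Now $\Theta(X,X)$ is a sum of squares of real polynomials, and the term $S=S^*$ is nonzero. Hence $\Theta(X,X)\not\equiv0$.

It suffices to show that the coefficient is a nonzero polynomial in the parameters, and for this we may let them be complex. In case 1, the pair $(U(0)P,V(0)Q)$ takes all values. In case 2, take $V=U$, so that the pair takes all values $(X,X)$.

In case 3, we have $\gamma=fn_\lambda$. Then $\nu(S)=\gamma$ forces $S$ to contain all rows of levels $1,\dots,b$, so $S=S^*$. The coefficient is the product of $\det R(V(0)P)_{S^*,J^*}$ and $\det R(U(0)P)_{S^*,J^*}$, and both are nonzero polynomials in $P$. ∎

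***Proof of Theorem 2:*** Choose $(P,Q)$ for which Propositions 2 and 3 hold at every $\lambda\in\sigma(A)$. The multiplicity of $\lambda$ in $\varphi$ is then at most
$$fn_\lambda-\gamma=\sum_{k\le b}(f-\rho_k)n_k.\tag{12}$$
Summing over $\lambda$ gives $\deg\varphi\le\sum_k(f-\rho_k)\deg\psi_k$. Since $\sum_k\deg\psi_k=n$, the controllable dimension is at least (6) for some parameter values, and hence for almost all.

By Proposition 1, the dimension of $\mathcal W$ equals (6) for almost all $P$. The controllable subspace lies in $\mathcal W$, so it equals $\mathcal W$ for almost all parameter values. Proposition 1 now gives (5). The last claim holds because the generic dimension is the maximum. ∎

***Proof of sufficiency in Theorem 1:*** If $\kappa_\mu=\mu f$, then $\rho_k=f$ for all $k\le\mu$. Since $\kappa_1=f$, the vectors $\bar d_e$ span $\mathbb R^{\mathcal F}$. So every component of $\mathcal G$ contains a leader, and Proposition 2 applies. Case 1 or case 3 of Proposition 3 applies at every $\lambda\in\sigma(A)$. The bound (12) is zero, so $\varphi=1$. ∎

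***Proof of Corollaries 1 and 2:*** Let $D=[\bar d_e]_{e\in\mathcal E}$. This is the reduced incidence matrix of $\mathcal G/\mathcal L$, so its independent column sets are the forests. For the free pattern, Laplace expansion along the levels gives, as in [12],
$$\det R(X)_{S,J}=\sum\pm\prod_j\Big(\det D_{S_j,J_j}\prod_{e\in J_j}X_{je}\Big).\tag{13}$$
The sum is over the ordered partitions $(J_j)$ of $J$ with $|J_j|=|S_j|$. Distinct partitions give distinct monomials. Hence, when $X$ has $k$ rows, a set of columns is generically independent exactly when it splits into $k$ forests. A forest of $\mathcal G/\mathcal L$ has $f$ edges exactly when it is a spanning tree.

For the bar pattern, read the columns of $X$ as positions in $\mathbb R^k$. Then $R(X)^{\mathsf T}$ is the pinned rigidity matrix, and its kernel is generically zero exactly when $\kappa_k=kf$. Both corollaries now follow from Theorem 1. ∎

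## V. Extension with Directed Edges

In this section the pattern is free and the weights are independent, but $\mathcal G$ may have both directed and undirected edges. An edge $e$ directed from $j$ to $i$ adds $W_eC(x_j-x_i)$ to $v_i$ and nothing to $v_j$. Paths must respect the directions.

For such an edge, put $d_e=\varepsilon_i-\varepsilon_j$ and $a_e=\varepsilon_i$. For an undirected edge, put $a_e=d_e$. Then (3) holds with $g_e=a_e\otimes BPz_e$. Define $R'(X)$ and $D'$ like $R(X)$ and $D$, with $a_e$ in place of $d_e$. Formulas (9)–(11) remain valid with $R'(P)$ and $R'(UP)$ in place of $R(P)$ and $R(UP)$.

**Definition 2.** A *branching* is a set of edges with two properties. It has no cycle when directions are ignored. Its undirected edges can be oriented so that no leader is entered and each follower is entered at most once. A branching is *spanning* if it has $f$ edges. For $\lambda\in\sigma(A)$ with Jordan block sizes $n_1,\dots,n_b$, put
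$$\beta(\lambda)=\max\Big\{\sum_{k=1}^bn_k|\mathcal B_k|:\ \mathcal B_1,\dots,\mathcal B_b\text{ are edge-disjoint branchings}\Big\}.$$

The following lemma is proved in the Appendix.

**Lemma 4.** *If neither $\det R(X)_{S,J}$ nor $\det R'(X)_{S,J}$ is the zero polynomial, then $J$ contains edge-disjoint branchings $\mathcal B_k$ with $|\mathcal B_k|=|S_k|$ for every level $k$.*

**Proposition 4.** *For all $J$, $P$ and $Q$, the pole order of $\det T_{J,J}$ at $\lambda$ is at most $\beta(\lambda)$. For some $J$, equality holds for almost all $(P,Q)$.*

*Proof:* By Lemma 4, every nonzero term of (11) has $\nu(S)\le\sum_{k\le b}n_k|S_k|\le\beta(\lambda)$. This proves the bound.

Let $\mathcal B_1,\dots,\mathcal B_b$ attain $\beta(\lambda)$, and let $J$ be their union. The coefficient of $\tau^{-\beta(\lambda)}$ is $\Theta(U(0)P,V(0)Q)$, where
$$\Theta(X,Y)=\sum_{|S|=|J|,\ \nu(S)=\beta(\lambda)}\det R(Y)_{S,J}\,\det R'(X)_{S,J}.$$
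As before, it suffices to show that $\Theta\not\equiv0$.

Take $X=Y$, with column $e$ equal to $\varepsilon_k$ for $e\in\mathcal B_k$. A term then vanishes unless $|S_k|=|\mathcal B_k|$ for all $k\le b$. In that case it equals
$$\prod_{k\le b}\det D_{S_k,\mathcal B_k}\,\det D'_{S_k,\mathcal B_k}.$$
Because $\mathcal B_k$ is a forest, at most one bijection $\mathcal B_k\to S_k$ sends each edge to one of its ends. So the expansion of $\det D_{S_k,\mathcal B_k}$ has at most one nonzero term. Since $D'$ is obtained from $D$ by setting some entries to zero, each product $\det D_{S_k,\mathcal B_k}\det D'_{S_k,\mathcal B_k}$ is $0$ or $1$. It is $1$ when $S_k$ is the set of vertices entered by $\mathcal B_k$ under an orientation from Definition 2. Hence $\Theta(X,X)>0$. ∎

**Theorem 3.** *Let the subsystem be minimal, the pattern free and the weights independent, and allow both directed and undirected edges. The network is structurally controllable if and only if $\mathcal G$ has $\mu$ edge-disjoint spanning branchings. If $\mathcal G$ is globally input-reachable, then for almost all parameter values the uncontrollable polynomial is*
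$$\prod_{\lambda\in\sigma(A)}(s-\lambda)^{fn_\lambda-\beta(\lambda)}.\tag{14}$$

*Proof:* If some vertices are unreachable, their states are unaffected by the inputs, and there is no spanning branching. So assume global input-reachability. It is enough to prove (14), since its exponent at $\lambda$ vanishes exactly when there are $b$ edge-disjoint spanning branchings.

The proof of Proposition 2 still applies. The factor $d_e^{\mathsf T}d_{e'}$ becomes $d_e^{\mathsf T}a_{e'}$, which is nonzero for consecutive edges of the sequence used there. By Propositions 2 and 4, the uncontrollable polynomial divides (14) for almost all parameter values.

For the converse, fix any parameter values and any $\lambda\in\sigma(A)$. Form a graph $\mathcal G^+$ by adding a vertex $0$, and then adding $p$ parallel directed edges to each vertex of $\mathcal L$ from every other vertex. Declare $0$ the only leader of $\mathcal G^+$. By a suitable choice of the new weights, the follower matrix of $\mathcal G^+$ can be made equal to
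$$A_K=A_{\rm sys}+B_{\rm sys}K(I_N\otimes C)$$
for any given $K$.

Orient a branching of $\mathcal G^+$ as in Definition 2, and delete the at most $|\mathcal L|$ edges that enter $\mathcal L$. What remains is a branching of $\mathcal G$. Hence the optimum for $\mathcal G^+$ satisfies $\beta^+(\lambda)\le\beta(\lambda)+|\mathcal L|n_\lambda$. Apply (10) and Proposition 4 to $\mathcal G^+$. For every $K$, the multiplicity of $\lambda$ in $\det(sI-A_K)$ is at least
$$Nn_\lambda-\beta^+(\lambda)\ge fn_\lambda-\beta(\lambda).$$

The pair $(A_{\rm sys},I_N\otimes C)$ is observable, because $A_{\rm sys}$ differs from $A_0$ by an output injection. The restriction $(A_c,B_c,C_c)$ of the system to its controllable subspace is therefore minimal. A minimal system has no fixed mode under unrestricted static output feedback [19]. So some $K$ gives $\lambda\notin\sigma(A_c+B_cKC_c)$.

Now $\det(sI-A_K)$ is the product of $\det(sI-A_c-B_cKC_c)$ and the uncontrollable polynomial. The latter must therefore have $\lambda$ as a root of multiplicity at least $fn_\lambda-\beta(\lambda)$. ∎

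When all edges are directed, Edmonds' theorem (stated in the Appendix) turns the criterion into a cut condition: every nonempty set of followers must be entered by at least $\mu$ edges.

**Example 2.** Consider a ring of $N\ge3$ subsystems with $\mu=2$ and one leader. Let neighbours interact through weights $W_{ij}$ and $W_{ji}$ of rank at most one.

If $W_{ij}$ and $W_{ji}$ are chosen separately, the clockwise and counterclockwise paths from the leader are disjoint spanning branchings. The network is then structurally controllable.

If $W_{ij}=W_{ji}$ is imposed, then $\rho_1=N-1$ and $\rho_2=1$. By Theorem 2, at least $(N-2)\deg\psi_2$ dimensions are uncontrollable for every choice of weights. So the constraint that is harmless for single-input subsystems [4, Theorem 2] removes almost half of the state space in a large ring with $\psi_1=\psi_2$.

## VI. Conclusions

For identical minimal subsystems and rank-limited links, global input-reachability is the case $\mu=1$ of a family of conditions. These are tree packing for undirected links, branching packing when directed links are present, and $\mu$-dimensional rigidity for springs. Under the hypotheses of Theorems 2 and 3, we also determined the generic uncontrollable modes with their multiplicities. We have not treated non-minimal subsystems. The exact controllable dimension for collocated weights with a nonsymmetric transfer matrix also remains open when $\kappa_\mu<\mu f$.

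## Appendix

***Proof of Lemma 3:*** Write $H$ in Smith–McMillan form. For a minimal realization, its nonconstant denominators are $\psi_1,\dots,\psi_\mu$ [20, Sec. 6.5]. Expand at $\lambda$, and absorb the units of $\mathcal O$ into the outer factors. This gives the stated form.

If $H$ is symmetric, use symmetric Gaussian elimination over $\mathcal O$. Suppose that the least order of an entry is attained only off the diagonal, say at $(i,j)$. Adding row and column $j$ to row and column $i$ puts an entry of that order on the diagonal. A diagonal entry of least order can be used as a pivot, with multipliers in $\mathcal O$. Repeating this diagonalizes $H$ by an invertible congruence over $\mathcal O$. Every unit of $\mathcal O$ is a square, so the nonzero diagonal entries can be made powers of $\tau$. Their exponents agree with those above by uniqueness of the Smith form. ∎

**Lemma 5** (Edmonds [21]; see [17, Ch. 53]). *Let $\mathcal R_1,\dots,\mathcal R_\ell$ be vertex sets of a digraph. The following are equivalent.*

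1. *There are arc-disjoint forests $\mathcal B_1,\dots,\mathcal B_\ell$ such that $\mathcal B_k$ enters each vertex outside $\mathcal R_k$ exactly once and enters no vertex of $\mathcal R_k$.*
2. *Every nonempty vertex set $Z$ is entered by at least $|\{k:Z\cap\mathcal R_k=\emptyset\}|$ arcs.*

***Proof of Lemma 4:*** A nonzero term in the expansion of $\det R'(X)_{S,J}$ gives a bijection $J\to S$, $e\mapsto(k,i)$, with $(a_e)_i\ne0$. Orient $e$ towards $i$. This agrees with the direction of every directed edge. Each vertex $i$ is then entered by exactly $|\{k:i\in S_k\}|$ edges of $J$.

By (13), the condition $\det R(X)_{S,J}\not\equiv0$ gives a partition $(J_k)$ of $J$ with every $D_{S_k,J_k}$ square and nonsingular. Let $Z\subseteq\mathcal V$ be nonempty, and let $J_k[Z]$ be the set of edges of $J_k$ with both ends in $Z$. Their columns in $D_{S_k,J_k}$ are independent and supported on $S_k\cap Z$. If $Z\subseteq S_k$, each of these columns also has zero sum. Hence $|J_k[Z]|\le|S_k\cap Z|$, with strict inequality when $Z\subseteq S_k$.

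The number of oriented edges of $J$ entering $Z$ is therefore
$$\sum_k|S_k\cap Z|-\sum_k|J_k[Z]|\ \ge\ |\{k:Z\subseteq S_k\}|.$$
Apply Lemma 5 with $\mathcal R_k=\mathcal V\setminus S_k$. Each $\mathcal R_k$ contains $\mathcal L$, so the resulting forests are branchings, and $|\mathcal B_k|=|S_k|$. ∎

## References

[1] S. E. Tuna, "Synchronization under matrix-weighted Laplacian," *Automatica*, vol. 73, 2016.

[2] L. Wang, G. Chen, X. Wang, and W. K. S. Tang, "Controllability of networked MIMO systems," arXiv:1505.01255.

[3] M. Xue and S. Roy, "Modal barriers to controllability in networks with linearly-coupled homogeneous subsystems," arXiv:1805.01995.

[4] Y. Zhang, Y. Xia, H. Gao, and G. Zhang, "Structural controllability of undirected diffusive networks with vector-weighted edges," arXiv:2003.03981.

[5] Y. Zhang, Y. Xia, and D. Zhai, "Structural controllability of networked relative coupling systems," arXiv:1911.06450.

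[6] L. Pan, H. Shao, M. Mesbahi, Y. Xi, and D. Li, "On the controllability of matrix-weighted networks," arXiv:2001.04035.

[7] L. Zhao, "On the strong structural controllability of matrix-weighted networks," arXiv:2607.27852.

[8] J. Lan and X. Zhao, "Fault-tolerant controllability of matrix-weighted networks under interaction-component failures," arXiv:2612.19479.

[9] J. P. Corfmat and A. S. Morse, "Structurally controllable and structurally canonical systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[10] Y. Zhang and T. Zhou, "Structural controllability of an NDS with LFT parameterized subsystems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[11] T.-S. Tay, "Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space," *J. Combin. Theory Ser. B*, vol. 36, 1984.

[12] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Math.*, vol. 1, 1988.

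[13] S. Goldgraber Casspi and D. Zelazo, "The geometry of hidden modes in distance-based formation control," preprint, 2025.

[14] J. A. Dias da Silva, "On the $\mu$-colorings of a matroid," *Linear Multilinear Algebra*, vol. 27, 1990.

[15] E. R. Gansner, "Acyclic digraphs, Young tableaux and nilpotent matrices," *SIAM J. Algebraic Discrete Methods*, vol. 2, 1981.

[16] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[18] Z. Fekete, "Source location with rigidity and tree packing requirements," *Oper. Res. Lett.*, vol. 34, 2006.

[19] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, 1981.

[20] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[21] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, R. Rustin, Ed. Algorithmics Press, 1973.
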